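# On the Lattice of Stable Voltage Equilibria, and the Unstable Equilibria It Forces, in Power Systems with Constant Power Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady-state voltages of several power system models are the positive equilibria of $\dot x=-Ax-\mathrm{stack}(b_i/x_i)+w$, where $A$ is symmetric and positive definite with nonpositive off-diagonal entries. When equilibria exist, one of them dominates the others. We ask how the others are arranged. We assume that every bus has a nonzero constant power term, that at least one of these is a load, and that all equilibria are hyperbolic. The stable equilibria, with voltage collapse added as a least element, then form a finite lattice. We prove that every finite lattice occurs if constant power sources and constant current loads are allowed. We also prove that the lattice constrains the unstable equilibria. Each of them separates two elements $p,q$ of the lattice. The signed number of those separating $p$ from $q$ is the Möbius function $\mu(p,q)$. The number with $k$ unstable directions is at least the $(k-2)$-th reduced Betti number of the open interval $(p,q)$. For every finite distributive lattice of stable equilibria, some network attains these bounds at all pairs of stable equilibria.

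## I. Introduction

Whether a power system recovers from a large disturbance depends on the equilibria other than its operating point. Stable ones may trap the system at low voltage, and unstable ones delimit the domain of attraction of the operating point [4], [5].

Matveev, Machado, Ortega, Schiffer and Pyrkin [1] showed that decoupled AC networks, multi-terminal HVDC networks and DC microgrids share one steady-state equation $f(x)=0$. They studied it through the monotone ordinary differential equation (ODE) $\dot x=f(x)$. Under a generic assumption they proved that, if equilibria exist, a stable one $\bar x_{\max}$ dominates all the others. It is the only stable equilibrium when all constant power terms have the same sign. Jeeninga, De Persis and van der Schaft [2] later proved uniqueness for powers of arbitrary sign in resistive DC grids without constant current loads. Multistability has been observed in AC grids with reversed power flow [3], and upper bounds on the number of power flow solutions are reviewed in [6].

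The uniqueness proof in [1] uses a lemma: between two ordered stable equilibria there is a third equilibrium. This suggests treating the stable equilibria as an ordered set, and asking which ordered sets occur and which further equilibria each of them forces. Under Assumptions 1 and 2 below, we establish the following.

**C1.** The stable equilibria, together with collapse, form a finite lattice. Every finite lattice is obtained from some network with constant power loads, constant power sources and constant current loads.

**C2.** Each unstable equilibrium is labelled by two elements of this lattice, namely the outcomes of a small downward and a small upward perturbation. For every label, the lattice determines the signed number of equilibria exactly. It also gives a lower bound on the number of equilibria of each Morse index.

**C3.** For every finite distributive lattice of stable equilibria, some network attains these bounds at all labels that do not involve collapse.

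The lattice property in C1 is a variant of Tarski's theorem [7], obtained by standard comparison arguments. The simplest case of C2 concerns two ordered stable equilibria with no stable one between them. That case is classical for order-preserving problems; see Amann [8], Dancer and Hess [9] and Hofer [10]. To our knowledge, the general case of C2 and the two realization results are new. Our homological formula has the same form as that of Gasharov, Peeva and Welker for the Betti numbers of a monomial ideal [11]. Encoding a lattice by implications is a standard device, and En and Faenza [12] prove an analogous realization theorem for stable matchings.

Section II states the results. Section III interprets them for the models of [1], and Section IV works out an example. Section V concludes. The proofs are in the appendices.

**Notation.** Vector inequalities, maxima and minima are componentwise, and $x<y$ means strict inequality in every component. In any ordered set, $x\prec y$ means $x\le y$ and $x\ne y$. We put $\mathcal K_+^n=\{x\in\mathbb R^n:x>0\}$ and $\langle a\rangle=\max\{a,0\}$. The column with entries $p_i$ is $\mathrm{stack}(p_i)$, and $\mathbf 1$ is the column of ones. The principal submatrix of $M$ on an index set $W$ is $M_{WW}$.

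## II. Analysis of the Equilibria of the ODE

Consider
$$\dot x=f(x):=-Ax-\mathrm{stack}\Big(\frac{b_i}{x_i}\Big)+w,\qquad x\in\mathcal K_+^n. \tag{1}$$
Bus $i$ is a *load* if $b_i>0$ and a *source* if $b_i<0$. The vector $w\in\mathbb R^n$ is arbitrary.

**Assumption 1.** The matrix $A$ is symmetric and positive definite, with $a_{ij}\le0$ for $i\ne j$. No $b_i$ vanishes, and at least one bus is a load.

The system is the gradient flow of
$$V(x)=\tfrac12x^\top Ax-w^\top x+\sum_i b_i\ln x_i .$$
Without loads, $V$ is strictly convex and there is only one equilibrium, which is why that case is excluded. The Jacobian $\nabla f(x)=-A+\mathrm{diag}(b_i/x_i^2)$ is symmetric. The *index* of an equilibrium is the number of positive eigenvalues of its Jacobian. We address two questions.

**Q1.** Which ordered sets arise as the set of stable equilibria?

**Q2.** What does this ordered set imply about the unstable equilibria?

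We use the following facts from [1] and [13, Ch. 3]. The flow preserves the relations $\le$ and $<$. If $f(x(0))>0$, then $\dot x(t)>0$ for as long as the solution exists, and likewise for the opposite sign. Solutions are bounded in forward time. A solution that is not defined for all $t\ge0$ *collapses*, meaning that a load voltage reaches zero in finite time.

### A. A two-bus example

The system
$$\dot v=6+3y-4v-\frac2v,\qquad \dot y=3(v-y-1)+\tau+\frac{\beta}{y} \tag{2}$$
has one load and one source. We call it a *latch* with input $\tau$. For $\tau=-1/6$ and small $\beta>0$ it has four equilibria (Appendix C). They are close to
$$\text{low}=(\tfrac12,0),\quad \text{off}=(1,0),\quad \text{middle}=(\tfrac43,\tfrac5{18}),\quad \text{on}=(\tfrac32,\tfrac49).$$
The states off and on are stable. The middle state separates them, and the low state separates off from collapse.

Two uncoupled latches have four stable equilibria, ordered like the corners of a square. At its centre lies the equilibrium (middle, middle), of index two. We shall see that the order of the corners alone forces such an equilibrium.

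### B. Hyperbolicity and labels

**Assumption 2.** The Jacobian is nonsingular at every equilibrium.

By [1], this holds for almost every $w$. It implies that the equilibria are finite in number and that, if there are any, a stable one $\bar x_{\max}$ dominates them all. Stability is then equivalent to having index zero.

Let $\mathcal S$ be the set of stable equilibria with the componentwise order. Put $\mathcal L=\mathcal S\cup\{\bot\}$, where $\bot$ is a new least element that stands for collapse. A *lattice* is an ordered set in which any two elements have a least upper bound $p\vee q$ and a greatest lower bound.

**Proposition 1.** Let Assumptions 1 and 2 hold.

(i) $\mathcal L$ is a lattice. For $p,q\in\mathcal S$, the solution starting at $\max(p,q)$ converges to $p\vee q$.

(ii) For every equilibrium $u$ there is a least stable equilibrium $u^+\ge u$. Among the stable equilibria $r\le u$, if there are any, there is a greatest one $u^-$. If there are none, we put $u^-=\bot$.

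(iii) Let $x(0)$ be close enough to $u$. If $x(0)>u$, the solution converges to $u^+$. If $x(0)<u$, it converges to $u^-$, or collapses if $u^-=\bot$.

The proof is in Appendix A. We call $(u^-,u^+)$ the *label* of $u$. An equilibrium is unstable exactly when $u^-\prec u^+$. For $p\prec q$ in $\mathcal L$, let $m_k(p,q)$ be the number of equilibria with label $(p,q)$ and index $k$.

### C. Main results

The *order complex* $\Delta(p,q)$ is the simplicial complex whose simplices are the chains in $\{r\in\mathcal L:p\prec r\prec q\}$. Fix any field, and let $h_j(p,q)$ be the dimension of the $j$-th reduced homology of $\Delta(p,q)$ over it. If no element lies strictly between $p$ and $q$, the complex is empty. In that case $h_{-1}=1$ and all other $h_j$ vanish.

The *Möbius function* is defined by $\mu(p,p)=1$ and $\mu(p,q)=-\sum_{p\le r\prec q}\mu(p,r)$. Both $h_j$ and $\mu$ depend only on the order of $\mathcal L$. The next result answers Q2.

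**Proposition 2.** Let Assumptions 1 and 2 hold, and let $p\prec q$ in $\mathcal L$. There is a polynomial $R_{pq}$ with nonnegative integer coefficients such that
$$\sum_{k\ge1}m_k(p,q)\,\zeta^k=\sum_{k\ge1}h_{k-2}(p,q)\,\zeta^k+(1+\zeta)R_{pq}(\zeta). \tag{3}$$
In particular,
$$m_k(p,q)\ge h_{k-2}(p,q),\qquad \sum_{k\ge1}(-1)^km_k(p,q)=\mu(p,q). \tag{4}$$

**Corollary 1.** Let Assumptions 1 and 2 hold.

(i) If $p\prec q$ and no element of $\mathcal L$ lies strictly between them, some equilibrium of index one has label $(p,q)$.

(ii) If two stable equilibria are incomparable, there is an equilibrium of index two.

(iii) If there are $\ell$ loads, then $h_j(p,q)=0$ for all $j>\ell-2$. With a single load, the stable equilibria are totally ordered.

Both statements are proved in Appendix B. The next result answers Q1: the lattice property is the only restriction on the order.

**Proposition 3.**

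(i) Let $L$ be any lattice with $N+1$ elements, $N\ge1$. There is a system (1) with $(N^2+5N+2)/2$ buses and strictly diagonally dominant $A$ that satisfies Assumptions 1 and 2 and has $\mathcal L\cong L$.

(ii) Let $D$ be any finite distributive lattice. There is a system (1) satisfying Assumptions 1 and 2 with $\mathcal S\cong D$ and $R_{pq}=0$ for all $p\prec q$ in $\mathcal S$.

The one-element lattice, omitted in (i), corresponds to a system without equilibria.

**Corollary 2.** For every $m\ge2$ there is a system with $2m+2$ buses, containing both loads and sources and satisfying Assumptions 1 and 2, in which the boundary of the domain of attraction of $\bar x_{\max}$ contains at least $\binom{m}{\lfloor m/2\rfloor}$ equilibria of index one.

These two statements are proved in Appendix D.

### D. A procedure to detect missing equilibria

Suppose that all stable equilibria are known, and that a numerical method has returned some unstable ones. Their labels are found by componentwise comparison, and their indices from the Jacobian. One can then test (4) separately for each pair $p\prec q$.

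A failure proves that an equilibrium is missing. It also locates it in the box $p\le x\le q$, or in $0<x\le q$ if $p=\bot$. Passing the test does not prove that the list is complete.

### E. Some further properties

**P1.** Every finite simplicial complex $K$ occurs, up to subdivision, as $\Delta(\bot,\bar x_{\max})$. To see this, apply Proposition 3(i) to the faces of $K$, including the empty face, with a greatest element added.

**P2.** Relation (3) detects equilibria that a signed count misses. If $K$ triangulates the real projective plane, then $\mu(\bot,\bar x_{\max})=0$. Homology modulo 2 nevertheless forces equilibria of indices three and four with this label.

**P3.** The remainder $R_{pq}$ need not vanish, as Section IV shows. We do not claim that the bounds can be attained for every lattice.

## III. Consequences for Some Canonical Power Systems

In this section, stability means long-term voltage stability as defined in [1], that is, negative definiteness of $\nabla f$. No claim is made about the electromagnetic dynamics.

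### A. Decoupled AC power systems

The reactive power balance with ZIP loads has the form $f(x)=0$ with
$$a_{ij}=-|B_{ij}|\ \ (i\ne j),\qquad a_{ii}=\sum_{j\ne i}|B_{ij}|-\mathcal Y_i,\qquad w_i=k_i,\qquad b_i=-Q_i .$$
Here $B_{ij}$ are the line susceptances and $(\mathcal Y_i,k_i,Q_i)$ are the ZIP coefficients [1]. When the signs of these coefficients are unrestricted, the model produces all data allowed by Assumption 1. Every finite lattice therefore occurs.

### B. Networks with one stable equilibrium

If equilibria exist and all buses are loads [1], or if the network is of the type studied in [2], then $\mathcal L=\{\bot,\bar x_{\max}\}$. Under Assumptions 1 and 2, every unstable equilibrium then separates the operating point from collapse, and (3) becomes $\sum_km_k\zeta^k=\zeta+(1+\zeta)R(\zeta)$.

### C. DC microgrids

The microgrid model of [1] has
$$A=R_t^{-1}+\mathcal Y+\mathcal BR^{-1}\mathcal B^\top,\qquad w=R_t^{-1}\bar u-k .$$
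Here $R_t$ and $R$ contain the filter and line resistances, $\mathcal Y$ the load conductances, $\bar u$ the converter voltages and $k$ the constant current demands. The matrix $\mathcal B$ is the incidence matrix.

The data of Proposition 3(i) can be written in this form. Use a line of resistance $-1/a_{ij}$ whenever $a_{ij}<0$, and put $\mathcal Y=0$ and $R_t^{-1}=\mathrm{diag}(A\mathbf 1)$. Then choose $\bar u>0$ so large that $k=R_t^{-1}\bar u-w\ge0$.

Thus every finite lattice occurs in a microgrid whose constant current devices all consume. These networks have widely separated parameters and some very low voltages. They show what the model permits and are not typical designs.

## IV. A Worked Example

Apply Lemma 5 of Appendix D with three latches and one gate, which has unit weights and threshold $3/2$. The network has eight buses. In its stable equilibria, either exactly one latch is on or all three are.

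Hence $\mathcal L$ consists of $\bot$, three incomparable elements $r_1,r_2,r_3$, and $\bar x_{\max}$. The complex $\Delta(\bot,\bar x_{\max})$ consists of three points, so $h_0=\mu=2$.

The proof of Lemma 5 lists all equilibria, with their indices and labels, without using Proposition 2. There are 62 of them. The 58 unstable ones are distributed as follows, in agreement with (3) and (4).

| Label | Number of such labels | $\sum_k m_k\zeta^k$ | $\sum_k h_{k-2}\zeta^k$ | $R_{pq}$ | $\mu$ |
|---|---|---|---|---|---|
| $(\bot,r_i)$ | 3 | $3\zeta+3\zeta^2+\zeta^3$ | $\zeta$ | $2\zeta+\zeta^2$ | $-1$ |
| $(r_i,\bar x_{\max})$ | 3 | $2\zeta+\zeta^2$ | $\zeta$ | $\zeta$ | $-1$ |
| $(\bot,\bar x_{\max})$ | 1 | $4\zeta+15\zeta^2+9\zeta^3$ | $2\zeta^2$ | $4\zeta+9\zeta^2$ | $2$ |

## V. Conclusions

Under Assumptions 1 and 2, the dominant equilibrium is the greatest element of a finite lattice, and any finite lattice can occur. The lattice fixes the signed number of equilibria separating any two comparable elements, and it bounds their number in each index from below. Between stable equilibria, the bounds can be attained for every distributive lattice. Characterizing all lattices for which they can be attained remains open.

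## Appendix A. Proof of Proposition 1

**Lemma 1.** If $f(x(0))>0$, the solution increases to a stable equilibrium. If $f(x(0))<0$, it decreases and either collapses or converges to a stable equilibrium.

*Proof.* The decreasing case is in [1]; the following argument covers both. The solution is monotone and bounded. Unless it collapses, it has a limit $\bar x\ge0$. If $\bar x_i=0$, then $\dot x_i$ tends to $+\infty$ or $-\infty$, which contradicts boundedness. So $\bar x$ is an equilibrium.

The largest eigenvalue $\lambda$ of $\nabla f(\bar x)$ has an eigenvector $\phi\ge0$, by the Perron–Frobenius theorem. Put $\psi=|\phi^\top\dot x|>0$. We have $\ddot x=\nabla f(x)\dot x$, and only the diagonal of $\nabla f$ depends on $x$. Hence $\dot\psi=(\lambda+o(1))\psi$. Since $\psi\to0$, we get $\lambda\le0$, and Assumption 2 gives $\lambda<0$. ∎

For $r\in\mathcal S$, the matrix $-\nabla f(r)$ is a nonsingular M-matrix, so $d_r=-\nabla f(r)^{-1}\mathbf 1>0$. Define
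$$r^\flat=r-\eta d_r,\qquad r^\sharp=r+\eta d_r .$$
Fix $\eta>0$ so small that these points are positive, are attracted by $r$, and satisfy $f(r^\flat)>0>f(r^\sharp)$. Since there are finitely many equilibria, we may also require that
$$r^\flat\le s^\sharp\iff r\le s,\qquad r^\flat\le u\iff r\le u,\qquad u\le s^\sharp\iff u\le s \tag{5}$$
for all $r,s\in\mathcal S$ and all equilibria $u$.

Each $f_i$ is nondecreasing in $x_j$ for $j\ne i$. Therefore $\{f>0\}$ is closed under maxima and $\{f<0\}$ is closed under minima.

*Proof of (i).* Let $p,q\in\mathcal S$. By Lemma 1, the solution from $\max(p^\flat,q^\flat)$ increases to some $r\in\mathcal S$. By comparison, $r\ge p$ and $r\ge q$. Also by comparison, $r\le u$ for every equilibrium $u\ge p,q$, stable or not. Thus $r=p\vee q$.

The point $\max(p,q)$ lies between $\max(p^\flat,q^\flat)$ and $r$, so it is attracted by $r$. Finally, a finite ordered set with a least element and with pairwise least upper bounds is a lattice.

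*Proof of (ii).* By the argument above, the stable equilibria below $u$ are closed under $\vee$. This gives $u^-$.

The stable equilibria above $u$ include $\bar x_{\max}$. If $p$ and $q$ are two of them, the solution from $\min(p^\sharp,q^\sharp)$ decreases and stays above $u$. By Lemma 1, its limit is a stable equilibrium above $u$ and below both $p$ and $q$. Finiteness gives $u^+$.

*Proof of (iii).* The system decouples along the irreducible blocks of $A$. On each block, take a positive eigenvector of $\nabla f(u)$ for the largest eigenvalue, and multiply it by the sign of that eigenvalue. The resulting vector $d$ satisfies $\nabla f(u)d>0$. Hence $f(u+\delta d)>0>f(u-\delta d)$ for small $\delta>0$.

The solution from $u+\delta d$ increases to some $r\in\mathcal S$. We have $r>u$ on the unstable blocks and, for small $\delta$, $r=u$ on the stable blocks. So $r\ge u^+$. If $u<x(0)\le(u^+)^\sharp$, choose $\delta$ with $u+\delta d\le x(0)$. Then $x(t)$ lies above a solution tending to $r\ge u^+$ and below one tending to $u^+$. It therefore tends to $u^+$.

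In the same way, the solution from $u-\delta d$ either collapses or tends to a stable equilibrium below $u$. If $u^-=\bot$, it must collapse, and so must every solution that starts below it. Otherwise, comparison with the solution from $(u^-)^\flat$ finishes the proof. ∎

## Appendix B. Proofs of Proposition 2 and Corollary 1

We use three published results.

**Morse relation** [16, Sec. 3]. Let $Y\subset B$ be compact polyhedra in the domain of a smooth gradient flow with finitely many equilibria, all hyperbolic. Suppose that:

- (a) every complete orbit in the closure of $B\setminus Y$ lies in the interior of $B\setminus Y$;
- (b) an orbit that starts in $Y$ remains in $Y$ for as long as it remains in $B$;
- (c) an orbit can leave $B$ only through $Y$.

If $B\setminus Y$ contains $m_k$ equilibria of index $k$, then
$$\sum_km_k\zeta^k=\sum_k\dim H_k(B,Y)\,\zeta^k+(1+\zeta)R(\zeta),$$
where $R$ has nonnegative integer coefficients.

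**Nerve theorem** [14, Thm. 10.6]. Let a compact polyhedron be covered by finitely many subpolyhedra, all of whose nonempty intersections are contractible. Then it is homotopy equivalent to the nerve of the cover, which is the complex of subfamilies with a common point.

**Hall's theorem** [15, Sec. 3.8]. For $p\prec q$, one has $\mu(p,q)=\sum_j(-1)^jh_j(p,q)$.

*Proof of Proposition 2.* We construct a pair $(B,Y)$ that isolates the equilibria with label $(p,q)$, and then compute its homology.

*Step 1: the box.* Let $B=\{x:a\le x\le q^\sharp\}$, where the corner $a$ and a set $F\subset B$ are chosen as follows.

If $p\in\mathcal S$, put $a=p^\flat$ and $F=\emptyset$.

If $p=\bot$, put $a=\delta\mathbf 1$. Take $\delta>0$ so small that $a$ lies strictly below all equilibria and all points $r^\flat$, and that $f_i$ has the sign of $-b_i$ on the face $x_i=\delta$ of $B$. Let $F$ be the union of these faces over the loads $i$. It is nonempty by Assumption 1.

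If $x\ge r^\flat$ and $x_i=r_i^\flat$, then $f_i(x)\ge f_i(r^\flat)>0$. Hence an orbit that starts in $\{x\ge r^\flat\}$ satisfies $x>r^\flat$ at all later times. The corresponding statement holds for $\{x\le s^\sharp\}$. In particular, the field is transversal to every face of $B$. It points outward on the faces that form $F$ and inward on the others.

*Step 2: the pair.* Put $Y=Y^+\cup Y^-$, where
$$Y^+=\{x\in B:\ x\ge r^\flat\text{ for some }r\in\mathcal S,\ p\prec r\le q\},$$
$$Y^-=F\cup\{x\in B:\ x\le s^\sharp\text{ for some }s\in\mathcal S,\ p\le s\prec q\}.$$

Conditions (b) and (c) follow from Step 1. For (a), consider a complete orbit in the closure of $B\setminus Y$. By transversality it cannot touch the boundary of $B$. It cannot touch $Y$ either, because it would then enter the interior of $Y$.

By (5), an equilibrium $u$ lies in $B$ exactly when $p\le u^-$ and $u^+\le q$. Such an equilibrium lies in $Y^+$ exactly when $u^-\ne p$, and in $Y^-$ exactly when $u^+\ne q$. So the equilibria in $B\setminus Y$ are precisely those with label $(p,q)$.

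*Step 3: reduction to $Y^+\cap Y^-$.* The set $Y^+$ is nonempty and upward closed in $B$, so it is star-shaped about $q^\sharp$. The set $Y^-$ is nonempty and downward closed in $B$, so it is star-shaped about $a$. Thus $B$, $Y^+$ and $Y^-$ are contractible.

All three are finite unions of boxes. With $Z=Y^+\cap Y^-$, the exact sequence of the pair and the Mayer–Vietoris sequence give
$$H_k(B,Y)\cong\tilde H_{k-1}(Y)\cong\tilde H_{k-2}(Z). \tag{6}$$
This includes the case $Z=\emptyset$, where $Y$ has two contractible components.

*Step 4: identification of $Z$.* For $p\prec r\le q$, let $Z_r=\{x\in Y^-:x\ge r^\flat\}$. These sets cover $Z$ and do not meet $F$. By (5), $Z_q$ is empty.

Let $T$ be a nonempty set of elements strictly between $p$ and $q$. Then
$$\bigcap_{r\in T}Z_r=\{x\in Y^-:x\ge c\},\qquad c=\max\big(a,\ \max_{r\in T}r^\flat\big).$$
Since $Y^-$ is downward closed in $B$, this set is either empty or star-shaped about $c$.

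If it contains a point $x$, then $x\le s^\sharp$ for some $s\prec q$. By (5), $s$ is an upper bound of $T$. Conversely, any upper bound $s\prec q$ of $T$ belongs to the intersection. So the intersection is nonempty exactly when $\bigvee T\prec q$.

Now cover $\Delta(p,q)$ by the subcomplexes $\Delta_r$ of chains whose elements are all at least $r$. The intersection of the $\Delta_r$ over $r\in T$ is a cone with apex $\bigvee T$ if $\bigvee T\prec q$, and is empty otherwise.

The two covers therefore have the same nerve, and $Z$ is homotopy equivalent to $\Delta(p,q)$. The Morse relation and (6) give (3). Setting $\zeta=-1$ and applying Hall's theorem gives the identity in (4). ∎

*Proof of Corollary 1.* Claim (i) follows from $h_{-1}=1$.

For (ii), choose an interval $\{r:p\le r\le q\}$ of $\mathcal L$ that is not a chain and is minimal with this property. For every $r$ strictly between $p$ and $q$, the intervals from $p$ to $r$ and from $r$ to $q$ are chains. Comparability is therefore an equivalence relation on the elements strictly between $p$ and $q$, and it has at least two classes. So $\Delta(p,q)$ is disconnected, and $m_2(p,q)\ge h_0(p,q)\ge1$.

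For (iii), the principal submatrix of $\nabla f$ on the sources is negative definite, so no index exceeds $\ell$. Apply (4) and (ii). ∎

## Appendix C. Technical Facts Needed to Prove Proposition 3

Fix $A$, $w$ and the load powers, and set $b_i=-\beta$ at every source. As $\beta\to0$, a source acts like an ideal diode that keeps its voltage nonnegative.

Let $f^0$ be $f$ without the source terms. An *ideal state* is a vector $x\ge0$, positive at the loads, such that
$$f^0_i(x)=0\ \text{ if }x_i>0,\qquad f_i^0(x)\le0\ \text{ if }x_i=0 .$$
A bus with $x_i=0$ is *clamped*. Let $U$ be the set of unclamped buses. The state is *regular* if $f_i^0(x)<0$ at all clamped buses and $\nabla f^0(x)_{UU}$ is nonsingular. Its *index* is the number of positive eigenvalues of that matrix.

**Lemma 2.** Let Assumption 1 hold, and let every ideal state be regular. For all small $\beta>0$, Assumption 2 holds and there is an index-preserving bijection $x\mapsto x^\beta$ from the ideal states to the equilibria. As $\beta\to0$, we have $x^\beta\to x$, and $\beta/x_i^\beta\to-f_i^0(x)>0$ at the clamped buses.

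*Proof.* Every equilibrium satisfies $x^\top Ax=w^\top x-\sum_ib_i$ and $b_i/x_i=(w-Ax)_i$. Hence all $x_i$ and all $b_i/x_i$ are bounded uniformly for small $\beta$. The ideal states obey the corresponding bounds.

At each source, use the coordinate $s_i=x_i-\beta/x_i$. Then
$$x_i=\pi_\beta(s_i),\qquad \beta/x_i=\pi_\beta(-s_i),\qquad \pi_\beta(s)=\tfrac12\big(s+\sqrt{s^2+4\beta}\big).$$
In these coordinates, the equilibrium equations extend continuously to $\beta=0$ and are smooth wherever all $s_i\ne0$. Their solutions stay in a compact set.

At $\beta=0$ the solutions are the ideal states, with $s_i=f_i^0(x)$ at the clamped buses. By regularity, all $s_i$ are nonzero. The Jacobian is block triangular with the nonsingular blocks $\nabla f^0(x)_{UU}$ and $-I$. The implicit function theorem and compactness give the bijection and the limits.

At the clamped buses, the diagonal entries of $\nabla f(x^\beta)$ tend to $-\infty$. The Schur complement on $U$ tends to $\nabla f^0(x)_{UU}$. This proves nonsingularity and the equality of indices. ∎

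*The ideal latch.* Consider (2) with $\beta=0$, $2\sqrt2-3<\tau<3/2$ and $\tau\ne0$. The first equation gives $3y=2(v-1)(2v-1)/v$. If $y>0$, the second gives $v+2/v=3+\tau$. The Jacobian is
$$\begin{pmatrix}2/v^2-4&3\\3&-3\end{pmatrix},$$
with determinant $3-6/v^2$. All ideal states are regular, and they are as follows.

| State | Description | Exists for | Index |
|---|---|---|---|
| low | $v=1/2$, $y=0$ | all such $\tau$ | 1 |
| off | $v=1$, $y=0$ | $\tau<0$ | 0 |
| middle | smaller root of $v+2/v=3+\tau$ | $\tau<0$ | 1 |
| on | larger root of $v+2/v=3+\tau$ | all such $\tau$ | 0 |

At $\tau=0$, the on state is $(2,1)$, and off and middle merge at $(1,0)$.

**Lemma 3.** Let $x$ and $x'$ be equilibria, and put $H=A-\mathrm{diag}(b_i/(x_ix_i'))$. If $x_i\le x_i'$ outside a set $W$ and $H_{WW}$ is positive definite, then $x\le x'$.

*Proof.* Subtracting the equilibrium equations gives $H(x-x')=0$. The vectors $d=\langle x-x'\rangle$ and $d'=\langle x'-x\rangle$ have disjoint supports. Hence $d^\top Hd=d^\top Hd'\le0$. Since $d$ is supported in $W$, it vanishes. ∎

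**Lemma 4.** Let $M_\varepsilon$ be symmetric and $E_\varepsilon$ positive diagonal. Suppose that, as $\varepsilon\to0$, the matrix $E_\varepsilon^{-1}M_\varepsilon$ tends to a block triangular matrix with nonsingular symmetric diagonal blocks. For small $\varepsilon$, the matrix $M_\varepsilon$ is then nonsingular and has as many positive eigenvalues as those blocks together.

*Proof.* The matrix $E_\varepsilon^{-1}M_\varepsilon$ is similar to $E_\varepsilon^{-1/2}M_\varepsilon E_\varepsilon^{-1/2}$, which is congruent to $M_\varepsilon$. The claim follows from continuity of the eigenvalues. ∎

In Appendix D, the equations are multiplied by powers of a small parameter $\varepsilon$, collected in $E_\varepsilon$. The *scaled field* $E_\varepsilon^{-1}f^0$ is smooth up to $\varepsilon=0$ and has constant load powers, and $E_\varepsilon^{-1}A$ has a nonsingular limit.

Every ideal state satisfies $Ax\le\langle w\rangle$, and therefore $x\le(E_\varepsilon^{-1}A)^{-1}\langle E_\varepsilon^{-1}w\rangle$. So the ideal states are bounded uniformly in $\varepsilon$. The scaled equations then bound the load voltages away from zero. As $\varepsilon\to0$, ideal states can thus accumulate only at ideal states of the limiting scaled field.

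## Appendix D. Proofs of Proposition 3 and Corollary 2

Let $J$ be a finite nonempty set. A *gate* $e$ consists of weights $g_{ej}\ge0$, $j\in J$, and a threshold $c_e>0$ that differs from every subset sum of the weights. It *fires* on $X\subset J$ if $\sum_{j\in X}g_{ej}>c_e$.

Given a finite family $G$ of gates, call $j\notin X$ *forced* by $X$ if $g_{ej}>0$ for some gate that fires on $X$. Call $X$ *closed* if it forces no element.

**Lemma 5.** There is a system (1) with $2|J|+|G|+1$ buses and strictly diagonally dominant $A$, satisfying Assumptions 1 and 2, for which $\mathcal S$ is isomorphic to the family of nonempty closed sets ordered by inclusion.

*Proof. Step 1: the network.* Fix $\kappa>|J|+1+\sum_{e,j}g_{ej}$. For $X\subset J$, put
$$z_e(X)=\frac1\kappa\Big\langle\sum_{j\in X}g_{ej}-c_e\Big\rangle,\qquad \sigma_j(X)=\sum_eg_{ej}z_e(X).$$
An element $j\notin X$ is forced exactly when $\sigma_j(X)>0$. Fix $\theta>0$ smaller than all positive values of $\sigma_j(X)$.

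Use a latch $(v_j,y_j)$ for each $j\in J$, a source $z_e$ for each gate, and one further load $z_0$, called the *guard*. The components of $f^0$ are
$$\begin{aligned}
f^0_{v_j}&=6+3y_j-4v_j-2/v_j,\\
f^0_{y_j}&=3(v_j-y_j-1)+\tau_j,\qquad \tau_j=\varepsilon\Big(\sum_eg_{ej}z_e-\kappa y_j-\theta\Big)+\varepsilon^2z_0,\\
f^0_{z_e}&=\varepsilon\Big(\sum_jg_{ej}y_j-\kappa z_e-c_e\Big),\\
f^0_{z_0}&=\varepsilon^2\Big(\sum_jy_j-\kappa z_0-\frac1{16\kappa z_0}\Big).
\end{aligned} \tag{7}$$
For $0<\varepsilon<1$, the matrix $A$ is symmetric and strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. So Assumption 1 holds.

Scale the gate rows by $1/\varepsilon$ and the guard row by $1/\varepsilon^2$. At $\varepsilon=0$ the system is block triangular: the latches are isolated, and they drive the gates and the guard.

*Step 2: necessary conditions.* Consider a convergent sequence of ideal states with $\varepsilon\to0$. Each latch tends to $(2,1)$, $(1,0)$ or $(1/2,0)$. Let $X$ be the set of latches tending to $(2,1)$; we call them on.

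The voltage of gate $e$ tends to $z_e(X)$. If the gate does not fire on $X$, it is eventually clamped, with strict inequality.

The guard tends to a root of $\kappa z+1/(16\kappa z)=|X|$. The left side has minimum $1/2$, attained at $z=1/(4\kappa)$. Hence $X\ne\emptyset$, and there are two simple roots, which we call low and high.

A latch tending to $(1/2,0)$ is eventually clamped, with strict inequality; we call it low.

For a latch tending to $(1,0)$, the first equation gives $v_j=1+\frac32y_j+O(y_j^2)$. Therefore
$$f^0_{y_j}=\tfrac32y_j+O(y_j^2)+\varepsilon\big(\sigma_j(X)-\theta+o(1)\big). \tag{8}$$
If $j$ were forced, this would be positive, which is impossible in an ideal state. So $j$ is not forced. We call the latch off if it is clamped and middle if it is not.

Thus, for small $\varepsilon$, every ideal state has a *pattern*: each latch is low, off, middle or on, and the guard is low or high. The pattern is *admissible*, in the sense that $X\ne\emptyset$ and every latch forced by $X$ is low.

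*Step 3: existence, uniqueness and index.* Fix an admissible pattern. Set its clamped voltages to zero and consider the remaining scaled equations. At $\varepsilon=0$ their Jacobian is block triangular, with the following diagonal blocks:

- an on latch gives a negative definite $2\times2$ block;
- a middle latch gives a $2\times2$ block with determinant $-3$;
- an off latch gives $-2$, and a low latch gives $4$;
- a firing gate gives $-\kappa$;
- the guard gives a negative number if high and a positive number if low.

The implicit function theorem gives exactly one nearby solution for small $\varepsilon$. By (8), its middle latches have $y_j=\frac23\theta\varepsilon+o(\varepsilon)>0$, and its off latches have $f^0_{y_j}<0$. The other sign conditions hold by continuity.

By Lemma 4, this solution is a regular ideal state. Its index is the number of low and middle latches, plus one if the guard is low.

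Fix a small $\varepsilon$, and then a small $\beta$. By Lemma 2, Assumption 2 holds and the equilibria correspond to the admissible patterns. A pattern has index zero exactly when the guard is high and every latch is on or off. These patterns correspond to the nonempty closed sets $X$.

*Step 4: the order.* Order patterns componentwise, with low $\prec$ off $\prec$ middle $\prec$ on for latches and low $\prec$ high for the guard. We claim that, if at least one of two equilibria $x,x'$ is stable, then $x\le x'$ holds exactly when their patterns are ordered in the same way. Necessity follows from the voltages found in Steps 2 and 3.

For sufficiency, let the patterns be ordered. The limiting voltages at $\varepsilon=0$ are then ordered, because $z_e(X)$ and the high guard root are nondecreasing in $X$, and every low guard root is smaller than every high one.

Let $W$ consist of the buses clamped in both states, together with the buses unclamped in both whose two limiting voltages agree. Outside $W$ we have $x_i<x_i'$, provided that first $\varepsilon$ and then $\beta$ are small.

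Consider the matrix $H$ of Lemma 3. On the clamped part of $W$, its diagonal entries $a_{ii}+\beta/(x_ix_i')$ tend to $+\infty$ as $\beta\to0$, by Lemma 2. On the rest of $W$, its limit as $\beta\to0$ is positive definite by Lemma 4. Indeed, the limiting diagonal blocks are principal submatrices of the negatives of the blocks listed in Step 3 for the stable pattern.

So $H_{WW}$ is positive definite for small $\beta$, and Lemma 3 gives $x\le x'$. This proves the claim and the lemma. ∎

The claim also gives the labels used in Section IV. The element $u^+$ is the least closed set containing all on and middle latches. The element $u^-$ is $\bot$ if a latch or the guard is low, and is $X$ otherwise.

*Proof of Proposition 3(i).* Let $J$ be $L$ without its least element, so that $|J|=N$. Introduce a gate for each subset $e\subset J$ with one or two elements. Put $c_e=|e|-\frac12$ and
$$g_{ej}=\begin{cases}1,&j\in e,\\ 1/(4N),&j\notin e,\ j\le\bigvee e,\\ 0,&\text{otherwise.}\end{cases}$$
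The small weights add up to at most $1/4$. So no subset sum equals $c_e$, and the gate fires on $X$ exactly when $e\subset X$.

A set is therefore closed exactly when it is downward closed in $J$ and closed under $\vee$. The nonempty closed sets are the sets $\{j\in J:j\le r\}$ with $r\in J$. Lemma 5 gives $\mathcal S\cong J$, and hence $\mathcal L\cong L$. The number of buses is $2N+N(N+1)/2+1$. ∎

*Proof of Corollary 2.* Take $|J|=m$ and $k=\lfloor m/2\rfloor$. Use one gate with unit weights and threshold $k+\frac12$. The closed sets are $J$ and the sets with at most $k$ elements.

Thus $\binom mk$ elements of $\mathcal L$ lie immediately below $\bar x_{\max}$. By Corollary 1(i), each gives a different equilibrium $u$ of index one with $u^+=\bar x_{\max}$. By Proposition 1(iii), each such $u$ lies on the boundary of the domain of attraction of $\bar x_{\max}$. ∎

*Proof of Proposition 3(ii).* If $|D|=1$, take a scalar system with two equilibria. Otherwise, by Birkhoff's theorem [15, Sec. 3.4], $D$ is the lattice of downward closed subsets of a finite nonempty ordered set $J$. Number its elements $1,\dots,m$ so that $k\succ j$ in $J$ implies $k<j$ as integers. Put $\theta_j=(10m)^{-j}$.

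Use one latch for each $j$, with input
$$\tau_j=-\theta_j+\frac1{3m}\Big(\sum_{k\succ j}y_k+\sum_{k\prec j}\varepsilon^{k-j}y_k\Big),$$
and multiply both of its equations by $\varepsilon^j$. The resulting matrix $A$ is symmetric with nonpositive off-diagonal entries. By Lemma 4, it is positive definite for small $\varepsilon$.

At $\varepsilon=0$ the scaled system is triangular, and we solve it in the order $j=1,\dots,m$. The latch formulas give three estimates for an unclamped latch:

- $y<3$ if $\tau\le1$;
- $y\ge\frac23|\tau|$ if $\tau<0$;
- $y>1$ if $\tau>0$.

By induction, there are two cases for each $j$. If all latches $k\succ j$ are clamped, then $\tau_j=-\theta_j$, and all four states are available. Otherwise,
$$1>\tau_j\ge-\theta_j+\frac{2\theta_{j-1}}{9m}>0,$$
and latch $j$ is on or low.

All these states are regular. By compactness, the implicit function theorem and Lemmas 4 and 2, they correspond bijectively to the equilibria, provided that first $\varepsilon$ and then $\beta$ are small. Assumption 2 holds, and the index is the number of low and middle latches.

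The equilibria without low latches correspond to the pairs $(X,M)$. Here $X$, the set of unclamped latches, is downward closed, and $M$, the set of middle latches, is any set of maximal elements of $X$. The stable equilibria are those with $M=\emptyset$.

If $X\subset X'$, induction on $j$ shows that the two stable states are ordered at $\varepsilon=0$, because the on state increases with its input. Lemma 3 transfers this order to the equilibria, as in Step 4 above. The converse follows by passing to the limit. Hence $\mathcal S\cong D$.

An equilibrium with a low latch dominates no stable equilibrium, so it has $u^-=\bot$. The number of unstable equilibria with $u^-\ne\bot$ is therefore at most the number of pairs $(X,M)$ with $M\ne\emptyset$.

Each such pair determines a different interval of $\mathcal S$, from $X\setminus M$ to $X$. This interval is the lattice of all subsets of $M$. Its order complex is a sphere of dimension $|M|-2$, empty if $|M|=1$, so $h_{|M|-2}=1$.

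Now put $\zeta=1$ in (3) and sum over all $p\prec q$ in $\mathcal S$. The homological terms alone are at least as large as the left side. So $R_{pq}(1)=0$, and hence $R_{pq}=0$, for all these pairs. ∎

## References

[1] A. S. Matveev, J. E. Machado, R. Ortega, J. Schiffer and A. Pyrkin, "On the existence and long-term stability of voltage equilibria in power systems with constant power loads," arXiv:1809.08127, 2018.

[2] M. Jeeninga, C. De Persis and A. van der Schaft, "DC power grids with constant-power loads," Parts I and II, *IEEE Trans. Autom. Control*, vol. 68, 2023; arXiv:2010.01076 and arXiv:2011.09333.

[3] H. D. Nguyen and K. Turitsyn, "Voltage multi-stability in distribution grids with power flow reversal," arXiv:1404.6581, 2014.

[4] H.-D. Chiang, M. W. Hirsch and F. F. Wu, "Stability regions of nonlinear autonomous dynamical systems," *IEEE Trans. Autom. Control*, vol. 33, 1988.

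[5] T. J. Overbye and R. P. Klump, "Effective calculation of power system low-voltage solutions," *IEEE Trans. Power Syst.*, vol. 11, 1996.

[6] D. K. Molzahn, D. Mehta and M. Niemerg, "Toward topologically based upper bounds on the number of power flow solutions," arXiv:1509.09227, 2015.

[7] A. Tarski, "A lattice-theoretical fixpoint theorem and its applications," *Pacific J. Math.*, vol. 5, 1955.

[8] H. Amann, "Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces," *SIAM Rev.*, vol. 18, 1976.

[9] E. N. Dancer and P. Hess, "Stability of fixed points for order-preserving discrete-time dynamical systems," *J. Reine Angew. Math.*, vol. 419, 1991.

[10] H. Hofer, "Variational and topological methods in partially ordered Hilbert spaces," *Math. Ann.*, vol. 261, 1982.

[11] V. Gasharov, I. Peeva and V. Welker, "The lcm-lattice in monomial resolutions," *Math. Res. Lett.*, vol. 6, 1999.

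[12] C. En and Y. Faenza, "All finite lattices are stable matching lattices," arXiv:2504.17916, 2025.

[13] H. L. Smith, *Monotone Dynamical Systems*. American Mathematical Society, 1995.

[14] A. Björner, "Topological methods," in *Handbook of Combinatorics*, vol. 2. Elsevier, 1995.

[15] R. P. Stanley, *Enumerative Combinatorics*, vol. 1, 2nd ed. Cambridge University Press, 2012.

[16] C. Conley and E. Zehnder, "Morse-type index theory for flows and periodic solutions for Hamiltonian equations," *Comm. Pure Appl. Math.*, vol. 37, 1984.
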